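# Proximal Point Algorithms for Equilibrium Problems: Convergence Without Quasiconvexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point method of Iusem and Lara for bifunctions which vanish on the diagonal, are lower semicontinuous in the second argument and satisfy a Lipschitz-type condition with constant $\eta$. Their convergence theorem requires a Euclidean space, pseudomonotonicity, strong quasiconvexity with modulus $\gamma>12\eta$, and proximal parameters in a prescribed interval. We replace strong quasiconvexity by a weaker error bound on the slope, with modulus $\gamma\ge12\eta$. Under this condition, every sequence generated with parameters bounded away from zero converges linearly to a solution, in any complete metric space and without convexity or monotonicity. For strongly quasiconvex pseudomonotone bifunctions on Hilbert spaces, we prove that convergence is guaranteed for all constant parameters if and only if $\gamma\ge4\eta$.

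**Keywords** Proximal point algorithms · Equilibrium problems · Error bounds · Strong quasiconvexity · Linear convergence

## 1 Introduction

Equilibrium problems give a common format to minimization problems, variational inequalities and Nash games (see [3]). A simple way of solving them is to freeze the first argument of the bifunction $f$ at the current iterate and take a proximal step, with parameter $\beta_k$, in the second one. In the convex, strongly monotone case this iteration was analyzed by Mastroeni [15] under a Lipschitz-type condition, whose constant we call $\eta$.

Building on [14], Iusem and Lara [11, Theorem 3.1] proved its convergence in $\mathbb R^n$ for suitably semicontinuous pseudomonotone bifunctions which are strongly quasiconvex in the second argument with modulus $\gamma$, provided that

$$12\eta<\gamma,\qquad \frac1{\gamma-8\eta}<\beta_k<\frac1{4\eta}.\tag{1.1}$$

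Després and Pischke [5] extended this theorem to Hadamard spaces. They also admitted the endpoints of the interval, relaxed the semicontinuity assumptions and obtained the rate $O(1/\sqrt k)$. The relaxed-inertial variants in [6,9] rest on the same structural hypotheses and on essentially the same restrictions; see also the survey [10], where a slight relaxation of the parameters is discussed. For minimization problems, linear convergence of the proximal point method is known beyond quasiconvexity (see, e.g., [13]).

In this paper we improve [11, Theorem 3.1] in two ways.

First, we show that when $12\eta\le\gamma$, neither convexity nor monotonicity is needed (Theorem 3.1). Besides the Lipschitz-type condition and $f(x,x)=0$, it suffices that each $f(x,\cdot)$ be lower semicontinuous, attain its minimum, and have slope at least $\gamma/2$ times the distance to its set of minimizers. The domain may be any complete metric space, and $\{\beta_k\}_k$ any sequence bounded away from zero. The convergence is linear, with an explicit rate, although solutions need not be unique.

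Second, for the class of problems considered in [11], and also in Hilbert spaces, we determine exactly when all constant parameters are admissible: this happens if and only if $4\eta\le\gamma$, and the convergence is then linear (Theorem 3.2 and Corollary 3.2).

In both results the parameters can be chosen without knowing $\gamma$ or $\eta$. The first one requires a new argument, because the proofs in [5,11] use Fejér monotonicity with respect to the solution, which is obtained from pseudomonotonicity, quasiconvexity and the geometry of the space. We work instead with the gap function. Rather than proving that it decreases at each iteration, we estimate it over blocks of iterations, chosen a posteriori from the trajectory.

Section 2 contains definitions and three auxiliary lemmas. In Sect. 3 we state the assumptions and the algorithm and prove the convergence theorems. Section 4 gives examples, one of which shows that the constant $4$ is optimal.

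## 2 Preliminaries and Basic Definitions

Throughout, $(K,d)$ is a nonempty complete metric space. We write lsc and usc for lower and upper semicontinuous. A sequence $\{x^k\}_k$ *converges linearly* to $\bar x$ if $d(x^k,\bar x)\le C\kappa^k$ for some $C\ge0$ and $\kappa\in\,]0,1[$.

A bifunction $f:K\times K\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

When $K$ is a convex subset of a normed space, $h:K\to\mathbb R$ is *strongly quasiconvex with modulus* $\gamma>0$ if

$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\,d(x,y)^2,\quad\forall x,y\in K,\ \forall\lambda\in[0,1].\tag{2.1}$$

In a Hadamard space, segments are replaced by geodesics.

The *slope* of $h:K\to\mathbb R$ at $z$ is

$$|\nabla h|(z):=\limsup_{w\to z}\frac{\max\{h(z)-h(w),0\}}{d(z,w)},$$

with $|\nabla h|(z):=0$ if $z$ is isolated.

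**Definition 2.1** A function $h:K\to\mathbb R$ satisfies the *slope error bound with modulus* $\gamma>0$ if $\operatorname{argmin}_Kh\ne\emptyset$ and

$$|\nabla h|(z)\ge\frac\gamma2\operatorname{dist}(z,\operatorname{argmin}_Kh),\quad\forall z\in K.\tag{2.2}$$

For functions on $\mathbb R^n$ with Lipschitz gradient, this is the usual error bound condition, equivalent up to constants to the Polyak–Łojasiewicz inequality [12]. It is weaker than strong quasiconvexity, as the following standard facts show.

**Lemma 2.1** *Let $K$ be a closed convex subset of a reflexive Banach space or of a Hadamard space, and let $h:K\to\mathbb R$ be lsc and strongly quasiconvex with modulus $\gamma$. Then $h$ satisfies the slope error bound with modulus $\gamma$. In the Banach case, moreover, $h+u\,d(x,\cdot)^2$ attains its minimum for all $x\in K$ and $u>0$.*

*Proof* On a Hadamard space, every lsc strongly quasiconvex function has a minimizer [5, Corollary 3.10].

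In the Banach case, fix $p\in K$ and $r>0$ such that $h>h(p)-1$ on the closed ball of radius $r$ around $p$. If $h(z)\le h(p)$ and $d(p,z)>r$, then (2.1) gives $\frac\gamma2r(d(p,z)-r)<1$. Thus $h$ has a nonempty bounded sublevel set. Being quasiconvex and lsc, $h$ is weakly lsc, and so it has a minimizer. The same holds for $h+u\,d(x,\cdot)^2$, which is weakly lsc and coercive.

In both cases, let $m$ be a minimizer and $z\neq m$. By (2.1),

$$h(z)-h(\lambda m+(1-\lambda)z)\ge\lambda(1-\lambda)\frac\gamma2d(z,m)^2.$$

Divide by $\lambda d(z,m)$ and let $\lambda\downarrow0$ to obtain (2.2). $\square$

We will use Ekeland's principle [7] in this form: if $F$ is a real lsc function bounded below on a complete metric space, then for every point $x$ and every $\varepsilon>0$ there is $z$ with $F(z)\le F(x)$ and $F(w)\ge F(z)-\varepsilon d(w,z)$ for all $w$. The next lemma follows the variational approach to error bounds of [1,4].

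**Lemma 2.2** *Let $h:K\to\mathbb R$ be lsc and satisfy the slope error bound with modulus $4$. Let $x\in K$ and $D:=\operatorname{dist}(x,\operatorname{argmin}_Kh)$. Then*

$$\inf\{h(z):d(x,z)\le t\}\le h(x)-t(2D-t),\quad\forall t\in[0,D].$$

*Proof* The case $t=0$ is trivial and the left-hand side is nonincreasing in $t$, so we may assume $0<t<D$. Take $\theta\in\,]0,1[$ and put $\psi(r):=r(2D-r)$. Apply Ekeland's principle to $F:=h+\theta\psi(d(x,\cdot))$ on the closed ball of radius $t$ around $x$, with $\varepsilon:=(1-\theta)(D-t)$. Let $z$ be the resulting point and $r:=d(x,z)$.

By concavity, $\psi(d(x,w))-\psi(r)\le2(D-r)d(w,z)$. If $r<t$, we would therefore have

$$|\nabla h|(z)\le2\theta(D-r)+\varepsilon<2(D-r)\le2\operatorname{dist}(z,\operatorname{argmin}_Kh),$$

contrary to (2.2). Hence $r=t$ and $h(z)\le h(x)-\theta\psi(t)$. Let $\theta\uparrow1$. $\square$

The last lemma is needed only for the sharp threshold.

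**Lemma 2.3** *Let $h:[0,a]\to\mathbb R$ be lsc and strongly quasiconvex with modulus $4$, and let $p:=\max\{t:h(t)\le h(0)\}$. Then:*

(a) *on $]p,a]$, the function $h(t)-t^2$ is nondecreasing and $h(t)\ge h(0)+t^2-p^2$;*

(b) $h(0)+h(a)-2\min h\ge a^2$.

*Proof* (a) For $p<t<t'\le a$ we have $h(t')>h(0)$, so (2.1) on $[0,t']$ gives $h(t')-h(t)\ge2t(t'-t)$. Summing over finer and finer partitions of $[t,t']$ yields $h(t')-h(t)\ge t'^2-t^2$. For the second assertion, use $h(t)>h(0)$ in this inequality and let $t\downarrow p$.

(b) Reversing the interval if necessary, we assume $h(a)\ge h(0)$. Then $h(a)-h(0)\ge a^2-p^2$, by (a) if $p<a$ and trivially if $p=a$. Moreover, $\min h\le h(p/2)\le h(0)-p^2/2$. These two inequalities give (b). $\square$

## 3 Convergence of the Proximal Point Algorithm

Given $f:K\times K\to\mathbb R$, we consider the problem

$$\text{find }\bar x\in K:\quad f(\bar x,y)\ge0,\quad\forall y\in K,\tag{3.1}$$

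with solution set $S(K,f)$. We keep the labels of [11] for the following assumptions.

- (A0) $f(x,x)=0$ for all $x\in K$.
- (A1) $f$ is usc in its first argument and lsc in its second one.
- (A2) $f$ is pseudomonotone.
- (A3) $f$ is jointly lsc.
- (A4) Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
- (A5) For some $\eta>0$ and all $x,y,z\in K$,
$$f(x,z)-f(x,y)-f(y,z)\le\eta\left(d(x,y)^2+d(y,z)^2\right).$$

We also introduce two weaker ones.

- (A1′) Each $f(x,\cdot)$ is lsc.
- (A4′) Each $f(x,\cdot)$ satisfies the slope error bound with modulus $\gamma>0$.

**Remark 3.1** (i) Assumptions (A2) and (A5) imply (A0): take $x=y=z$. Hence, by Lemma 2.1, the hypotheses of [11, Theorem 3.1], namely (A1)–(A5) and (1.1), imply (A0), (A1′), (A4′) and (A5) with the same constants.

(ii) For $\eta=0$, (A5) is the triangle inequality under which existence results without convexity were derived from Ekeland's principle in [2].

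The method is [11, Algorithm 1], written with a metric.

> **Algorithm 1**
>
> **Step 0.** Choose $x^1\in K$ and positive numbers $\{\beta_k\}_k$. Set $k=1$.
>
> **Step 1.** Choose
> $$x^{k+1}\in\operatorname{argmin}_{z\in K}\left(f(x^k,z)+\frac1{2\beta_k}d(x^k,z)^2\right).\tag{3.2}$$
>
> **Step 2.** If $x^{k+1}=x^k$, stop. Otherwise increase $k$ by one and return to Step 1.

Multiplying the objective in (3.2) by $4/\gamma$ changes neither the iterates nor the ratio $\gamma/\eta$. **In Propositions 3.1–3.7 we therefore assume (A0), (A1′), (A4′) and (A5), with $\gamma=4$.** The regularization term then reads $u_kd(x^k,z)^2$ where, in terms of the original data,

$$u_k:=\frac2{\gamma\beta_k}.$$

For $v\in\mathbb R$ define

$$\Gamma_v(x):=\sup_{z\in K}\left(-f(x,z)-v\,d(x,z)^2\right).$$

For $v\ge 0$ these are the usual gap functions (see [16]). In particular, $\Gamma_0$ is finite and nonnegative, and it vanishes exactly on $S(K,f)$. Given a sequence generated by Algorithm 1, we put

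$$s_k:=d(x^k,x^{k+1}),\qquad G_k:=-f(x^k,x^{k+1}),$$
$$g_k:=\Gamma_0(x^k),\qquad D_k:=\operatorname{dist}\left(x^k,\operatorname{argmin}_Kf(x^k,\cdot)\right).$$

We begin with the estimates available for one iteration.

**Proposition 3.1** *For every $k$:*

(a) $s_k\le D_k$, $\ D_k^2\le g_k$ *and* $s_k^2\le s_k(2D_k-s_k)\le G_k\le g_k$;

(b) $g_k\le(1+u_k+u_k^2)G_k$;

(c) *if $\eta=1/3$ and $s_k>0$, then* $D_{k+1}^2\le\frac43\left(D_k^2/s_k^2-1\right)G_k+\frac49s_k^2$.

*Proof* Lemma 2.2 with $t=D_k/(1+v)$ gives

$$\Gamma_v(x^k)\ge\frac{D_k^2}{1+v},\quad\forall v\ge0.\tag{3.3}$$

By (3.2), $\Gamma_{u_k}(x^k)=G_k-u_ks_k^2$, so that $u_ks_k^2\le G_k$. Testing the supremum defining $\Gamma_{u_k}(x^k)$ with the minimizers of $f(x^k,\cdot)$, we get

$$G_k\le g_k\le\Gamma_{u_k}(x^k)+u_kD_k^2=G_k+u_k(D_k^2-s_k^2).\tag{3.4}$$

(a) From (3.4), $s_k\le D_k$, and (3.3) with $v=0$ gives $D_k^2\le g_k$. By (3.2), $x^{k+1}$ minimizes $f(x^k,\cdot)$ on the closed ball of radius $s_k$ around $x^k$. Hence Lemma 2.2 yields $G_k\ge s_k(2D_k-s_k)$.

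(b) By (3.3) and (3.4), $g_k\le(1+u_k(1+u_k))\Gamma_{u_k}(x^k)\le(1+u_k+u_k^2)G_k$.

(c) For every $z\in K$, (A5) gives

$$-f(x^{k+1},z)-\tfrac13d(x^{k+1},z)^2\le-f(x^k,z)-G_k+\tfrac13s_k^2\le g_k-G_k+\tfrac13s_k^2.$$

Thus $\frac34D_{k+1}^2\le g_k-G_k+\frac13s_k^2$ by (3.3). Finally, (3.4) and $u_ks_k^2\le G_k$ imply $g_k-G_k\le(D_k^2/s_k^2-1)G_k$. $\square$

Part (b) justifies the stopping rule: if $x^{k+1}=x^k$, then $g_k=0$ and $x^k\in S(K,f)$. In that case we continue the sequence as a constant one, so that (3.2) holds for all $k$.

Next we measure the error accumulated by repeated use of (A5). For $i\le j$, let

$$L(i,j):=\sum_{k=i}^{j-1}s_k,\qquad T(i,j):=\frac1\eta\Big(f(x^i,x^j)+\sum_{k=i}^{j-1}G_k\Big)+d(x^i,x^j)^2.$$

Then $T(i,i)=0$ and $T(i,i+1)=s_i^2$, and (A5) implies

$$T(i,j)\le T(i,l)+T(l,j)+L(i,j)^2,\qquad i\le l\le j.\tag{3.5}$$

The following bound does not depend on the number of steps. The bisection used to prove it is familiar from the sewing lemma [8].

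**Proposition 3.2** *For all $i\le j$, we have $T(i,j)\le3L(i,j)^2$.*

*Proof* We use induction on $j-i$. Put $L:=L(i,j)$; the claim is clear if $j-i\le1$ or $L=0$. If $L(i,l)\in[L/4,3L/4]$ for some $l$, then (3.5) gives

$$T(i,j)\le3\left(\tfrac1{16}+\tfrac9{16}\right)L^2+L^2\le3L^2.$$

Otherwise there is $l$ such that $a:=L(i,l)<L/4$ and $b:=L(l+1,j)<L/4$, so $s:=s_l>L/2$. Using (3.5) twice,

$$T(i,j)\le(3a^2+s^2+3b^2)+(a+s)^2+L^2.$$

Since $3a^2+s^2+3b^2\le s^2+2s(a+b)\le L^2$, the claim follows. $\square$

This allows us to identify limits without any continuity in the first argument.

**Proposition 3.3** *If $\sum_ks_k<\infty$ and $g_k\to0$, then $\{x^k\}_k$ converges to a point of $S(K,f)$.*

*Proof* By completeness, the sequence has a limit $\bar x$. By (A1′) and Proposition 3.2,

$$f(x^k,\bar x)\le\liminf_{j\to\infty}f(x^k,x^j)\le3\eta\Big(\sum_{j\ge k}s_j\Big)^2,$$

and the right-hand side tends to $0$. For $z\in K$, (A5) gives

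$$f(\bar x,z)\ge-g_k-f(x^k,\bar x)-\eta\,d(x^k,\bar x)^2-\eta\,d(\bar x,z)^2.$$

Letting $k\to\infty$, we obtain $f(\bar x,z)\ge-\eta\,d(\bar x,z)^2$. So the slope of $f(\bar x,\cdot)$ at $\bar x$ is zero. By (A4′), $\bar x$ belongs to the closed set $\operatorname{argmin}_Kf(\bar x,\cdot)$, that is, $\bar x\in S(K,f)$. $\square$

The central estimate comes next. It holds for arbitrary positive parameters.

**Proposition 3.4** *If $\eta=1/3$, then $\sum_{k\ge i}G_k\le50\,g_i$ for every $i$.*

*Proof* It suffices to bound $\sum_{k=i}^{n-1}G_k$ when $n>i$ and $s_k>0$ for $i\le k<n$. Put $W_k:=2.94\,G_k$ and $W(a,b):=\sum_{k=a}^{b-1}W_k$.

*Step 1: reduction to a partition problem.* Let $j<j'$. Apply (A5) to $x^j$, $x^{j'}$ and a minimizer of $f(x^{j'},\cdot)$, and take the infimum over such minimizers. This gives

$$3(g_j-g_{j'})\ge3\sum_{k=j}^{j'-1}G_k-T(j,j')-D_{j'}^2.$$

Suppose that we can find indices $i=j_0<\dots<j_r=n$, called *cuts*, with

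$$\sum_{\nu=1}^rT(j_{\nu-1},j_\nu)+\sum_{\nu=1}^{r-1}D_{j_\nu}^2\le W(i,n).\tag{3.6}$$

Summing the previous inequality over consecutive cuts and using $D_n^2\le3g_n$, we get $3g_i\ge0.06\sum_{k=i}^{n-1}G_k$, as required. It remains to construct the cuts.

*Step 2: three types of indices.* Let $\delta_k:=D_k/s_k\ge1$. We claim that

$$\begin{aligned}
&\text{type I }(\delta_k\le1.3): && W_k\ge s_k^2+D_k^2+D_{k+1}^2,\\
&\text{type II }(1.3<\delta_k<4.5): && W_k\ge3s_k^2+D_k^2,\\
&\text{type III }(\delta_k\ge4.5): && W_k\ge5.2\,s_kD_k\ge18s_k^2.
\end{aligned}\tag{3.7}$$

Recall that $G_k\ge(2\delta_k-1)s_k^2$. For type I, Proposition 3.1(c) shows that $W_k-s_k^2-D_k^2-D_{k+1}^2\ge P(\delta_k)s_k^2$, where

$$P(\delta):=(2\delta-1)\left(2.94-\tfrac43(\delta^2-1)\right)-\delta^2-\tfrac{13}9.$$

Here we used that the second factor is positive on $[1,1.3]$. The polynomial $P$ is concave on this interval, with $P(1)>0.49$ and $P(1.3)>0.09$.

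For type II, the concave function $2.94(2\delta-1)-\delta^2-3$ equals $0.014$ at $1.3$ and $0.27$ at $4.5$. For type III, $G_k\ge\frac{16}9s_kD_k$ and $2.94\cdot\frac{16}9>5.2$. This proves (3.7).

*Step 3: runs of type III.* Let $a,\dots,b-1$ be a possibly empty run of indices of type III. We show that there are $m\ge0$ and $a\le c_1<\dots<c_{m+1}=b$ such that

$$6L(a,c_1)^2+\sum_{\nu=1}^m\left(D_{c_\nu}^2+3L(c_\nu,c_{\nu+1})^2\right)\le W(a,b).\tag{3.8}$$

Set $e_0:=a$. As long as possible, let $e_\nu$ be the first index $e\in\,]e_{\nu-1},b]$ with $W(e_{\nu-1},e)<18L(e_{\nu-1},e)^2$. The process ends at some $e_m\le b$, and then

$$W(e_m,b)\ge18L(e_m,b)^2.$$

Fix $1\le\nu\le m$. Write $L:=L(e_{\nu-1},e_\nu)$, $s:=s_{e_\nu-1}$ and $W(e_{\nu-1},e_\nu)=wL^2$. By the minimality of $e_\nu$ and (3.7),

$$wL^2\ge18(L-s)^2+18s^2\ge9L^2.$$

Hence $9\le w<18$. Choose $c_\nu$ minimizing $D_k$ over $e_{\nu-1}\le k<e_\nu$. By (3.7), $5.2\,LD_{c_\nu}\le wL^2$, so $D_{c_\nu}^2\le w^2L^2/27$. Since $(w-9)(w-18)\le0$ is equivalent to $w^2/27+6\le w$, we conclude that

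$$D_{c_\nu}^2+6L^2\le W(e_{\nu-1},e_\nu).$$

Put $p_\nu:=L(e_{\nu-1},c_\nu)$ for $\nu\le m+1$ and $q_\nu:=L(c_\nu,e_\nu)$ for $\nu\le m$. The inequalities just obtained give

$$\sum_{\nu=1}^m\left(D_{c_\nu}^2+6p_\nu^2+6q_\nu^2\right)+6p_{m+1}^2\le W(a,b).$$

As $L(a,c_1)=p_1$ and $3L(c_\nu,c_{\nu+1})^2=3(q_\nu+p_{\nu+1})^2\le6q_\nu^2+6p_{\nu+1}^2$, we obtain (3.8).

*Step 4: choice of the cuts.* First cut at $i$, at $n$, at every index of type I or II, and at $k+1$ for every $k$ of type I. The terms $D_j^2$ which these cuts contribute to (3.6) are covered by the terms $D_k^2$ and $D_{k+1}^2$ in the first two lines of (3.7). This leaves $s_k^2$ available for each $k$ of type I, and $3s_k^2$ for each $k$ of type II.

Each resulting block has one of three forms.

(i) It is a single index $k$ of type I. Its contribution is $T(k,k+1)=s_k^2$.

(ii) It is a run $a,\dots,b-1$ of type III. We add the cuts $c_1,\dots,c_m$ of Step 3. By Proposition 3.2 and (3.8), the contribution of the block, including the new cuts, is at most $W(a,b)$.

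(iii) It is an index $a-1$ of type II followed by a possibly empty run $a,\dots,b-1$ of type III. Again we add $c_1,\dots,c_m$. With $\ell:=L(a,c_1)$, (3.5) and Proposition 3.2 give

$$T(a-1,c_1)\le s_{a-1}^2+3\ell^2+(s_{a-1}+\ell)^2\le3s_{a-1}^2+5\ell^2.$$

By Proposition 3.2 and (3.8), the contribution of the block, including the new cuts, is at most $3s_{a-1}^2+W(a,b)$.

Adding over all blocks proves (3.6). $\square$

We can now state our first main result, in terms of the original data.

**Theorem 3.1** *Let $(K,d)$ be a complete metric space and let $f$ satisfy (A0), (A1′), (A4′) and (A5), with $12\eta\le\gamma$. Suppose that $\beta_k\ge\beta>0$ for all $k$. Then every sequence $\{x^k\}_k$ generated by Algorithm 1 converges to a point $\bar x\in S(K,f)$, and*

$$d(x^k,\bar x)\le\sqrt{\frac{200\,\Gamma_0(x^1)}\gamma}\;\frac{\kappa^{k-1}}{1-\kappa},\qquad\kappa:=\sqrt{1-\frac1{50(1+u+u^2)}},\quad u:=\frac2{\gamma\beta}.$$

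*Proof* Normalize so that $\gamma=4$. Then $\eta\le1/3$, so (A5) holds with $\eta=1/3$. Let $R_k:=\sum_{j\ge k}G_j$. Since $u_k\le u$, Propositions 3.4 and 3.1(b) give

$$R_k\le50g_k\le50(1+u+u^2)G_k.$$

Hence $R_{k+1}=R_k-G_k\le\kappa^2R_k$, and

$$s_k^2\le G_k\le R_k\le50\,g_1\kappa^{2(k-1)}.$$

Thus $\sum_ks_k<\infty$, and $g_k\to0$ by Proposition 3.1(b). Proposition 3.3 yields convergence to a solution $\bar x$. The estimate follows from $d(x^k,\bar x)\le\sum_{j\ge k}s_j$, because the normalization multiplies $\Gamma_0$ by $4/\gamma$. $\square$

In a general metric space the subproblems (3.2) may have no solution. This does not happen in the following two cases. By Remark 3.1(i), each of them contains [11, Theorem 3.1].

**Corollary 3.1** *Let $f$ satisfy (A0), (A1′) and (A5). Suppose that one of the following holds, with $\gamma\ge12\eta$:*

(a) *the closed balls of $K$ are compact and (A4′) holds;*

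(b) *$K$ is a closed convex subset of a reflexive Banach space and (A4) holds.*

*Then $S(K,f)\ne\emptyset$, Algorithm 1 is well defined, and it converges linearly to a solution whenever $\inf_k\beta_k>0$.*

*Proof* In case (a), $f(x^k,\cdot)$ is lsc and bounded below, so the objective in (3.2) has compact sublevel sets. In case (b), Lemma 2.1 gives both the solvability of (3.2) and (A4′). Now apply Theorem 3.1. $\square$

We turn to the sharp threshold. **In Propositions 3.5–3.7 we assume in addition that $K$ is a closed convex subset of a real Hilbert space, that (A4) holds with $\gamma=4$, and that $\eta=1$.** We fix an iteration with $s_k>0$ and write $x:=x^k$, $y:=x^{k+1}$, dropping the index from $s_k,G_k,u_k$. Then (3.2) reads

$$f(x,w)-f(x,y)\ge-u\left(2\langle y-x,w-y\rangle+\|w-y\|^2\right),\quad\forall w\in K.\tag{3.9}$$

The first inequality below is a special case of [14, Proposition 7].

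**Proposition 3.5** *Let $z\in K$ satisfy $f(x,z)\le f(x,y)$, and put $a:=\|z-y\|$, $b:=\|z-x\|$. Then*

$$a^2\le u\langle y-x,z-y\rangle,\qquad a\le us,\qquad b^2\ge s^2+\Big(1+\frac2u\Big)a^2,\qquad G\ge us^2+\frac{b^2}{1+u}.$$

*Proof* For $w=y+\lambda(z-y)$, the left-hand side of (3.9) is at most $-2\lambda(1-\lambda)a^2$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives the first inequality, which implies the next two.

For the last one, let $h(t):=f(x,z+t(x-z)/b)$ on $[0,b]$, and let $p$ be as in Lemma 2.3. Since $h(p)\le f(x,y)$, (3.2) forces $b-p\ge s$. Also $b\le s+a\le(1+u)s$. Therefore

$$t_0:=\frac{ub}{1+u}\ge b-s\ge p.$$

For $t\in\,]t_0,b]$, Lemma 2.3(a) and $h(b)=0$ give $h(t)\le t^2-b^2$. By (3.2),

$$-G+us^2\le t^2-b^2+u(b-t)^2.$$

As $t\downarrow t_0$, the right-hand side tends to $-b^2/(1+u)$. $\square$

For large proximal parameters we use a gap function with a *negative* regularization coefficient,

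$$V(x):=\Gamma_{-1/3}(x)=\sup_{z\in K}\left(-f(x,z)+\tfrac13\|z-x\|^2\right).$$

Lemma 2.3(b) gives $\|z-x\|^2\le f(x,z)+2\Gamma_0(x)$, whence

$$\Gamma_0\le V\le\tfrac43\Gamma_0.\tag{3.10}$$

**Proposition 3.6** *For every $u_0\in\,]0,11/4]$ there is $\theta\in\,]0,1[$, depending only on $u_0$, such that $V(y)\le\theta V(x)$ whenever $u\in[u_0,11/4]$.*

*Proof* Fix $z\in K$ and put $a:=\|z-y\|$, $b:=\|z-x\|$ and $Q:=-f(y,z)+a^2/3$. We must show that $Q\le\theta V(x)$. There are two cases.

(i) Suppose that $f(x,z)\le f(x,y)$. By (A5), $-f(y,z)\le-f(x,z)-G+s^2+a^2$. Hence

$$Q\le V(x)-\Delta,\qquad\Delta:=G+\tfrac13b^2-s^2-\tfrac43a^2.$$

By Proposition 3.5,

$$\Delta\ge(u-1)s^2+\Big(\frac1{1+u}+\frac13\Big)\Big(s^2+\Big(1+\frac2u\Big)a^2\Big)-\frac43a^2.$$

The right-hand side is affine in $a^2\in[0,u^2s^2]$. Its values at the endpoints are

$$\Big(\frac13+\frac{u^2}{1+u}\Big)s^2\qquad\text{and}\qquad\Big(\frac13+\frac{8u}3-u^2\Big)s^2.$$

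For $0<u\le11/4$ both are at least $\frac5{48}s^2$. So $\Delta\ge s^2/10$.

Since $a\le\frac{11}4s$, we also have $G\le\Delta+12s^2\le121\Delta$. By (3.10) and Proposition 3.1(b), $V(x)\le16G\le2000\Delta$. Thus $Q\le\left(1-\frac1{2000}\right)V(x)$.

(ii) Suppose that $f(x,z)>f(x,y)$. Put $w_t:=y+t(z-y)/a$ for $t\in[0,a]$, and let $\rho<a$ be the largest $t$ with $f(x,w_t)\le f(x,y)$. Set $h(t):=f(y,w_t)$ and $N:=s^2+\rho^2$. By (A5) and Lemma 2.3(a),

$$h(t)\ge f(x,w_t)-f(x,y)-s^2-t^2\ge-N,\quad\forall t\in\,]\rho,a].$$

Let $t^*$ be the unique minimizer of $h$ on $[0,a]$. If $t^*>\rho$, then $\min h\ge-N$. Lemma 2.3(b) gives $a^2\le h(a)+2N$, and so $Q\le\frac43N$.

If $t^*\le\rho$, apply Lemma 2.3(a) to $h(t^*+\cdot)$, for which $p=0$. Comparing $a$ with $t\in\,]\rho,a]$ and letting $t\downarrow\rho$, we get

$$h(a)\ge-N+(a-t^*)^2-(\rho-t^*)^2\ge-N+(a-\rho)^2.$$

Then $Q\le N-(a-\rho)^2+a^2/3\le N+\rho^2/2$. In either event, with $\tau:=\rho^2/s^2$,

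$$Q\le M(\tau)s^2,\qquad M(\tau):=\max\left\{\tfrac43(1+\tau),\,1+\tfrac32\tau\right\}.$$

Now we bound $V(x)$ from below. Proposition 3.5 applies to $w_\rho$. It gives $\tau\le u^2$ and

$$G\ge us^2+\frac{s^2+(1+2/u)\rho^2}{1+u},\qquad\|w_{2\rho/3}-x\|^2\ge s^2+\frac{4\rho^2}{3u}+\frac{4\rho^2}9.$$

By (A4), $-f(x,w_{2\rho/3})\ge G+\frac49\rho^2$. Testing $V(x)$ with $w_{2\rho/3}$, we obtain $V(x)\ge\Lambda(u,\tau)s^2$, where

$$\Lambda(u,\tau):=\frac43+\frac{u^2}{1+u}+\Big(\frac{u+2}{u(1+u)}+\frac4{9u}+\frac{16}{27}\Big)\tau.$$

Clearly $\Lambda(u,0)>M(0)$. Also, $\Lambda(u,u^2)=\frac43+\frac{22}9u+\frac{16}{27}u^2$ exceeds the two terms defining $M(u^2)$ by

$$\frac{2u}{27}(33-10u)\qquad\text{and}\qquad\frac13+\frac{22}9u-\frac{49}{54}u^2.$$

Both are positive on $]0,11/4]$; the second one is concave and exceeds $0.19$ at both endpoints. Since $M$ is convex and $\Lambda$ is affine in $\tau$, we have $M/\Lambda<1$ on the compact set

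$$\{(u,\tau):u_0\le u\le11/4,\ 0\le\tau\le u^2\}.$$

Let $\theta'<1$ be the maximum of $M/\Lambda$ there. Then $Q\le\theta'V(x)$.

The result follows with $\theta:=\max\{\theta',1-\frac1{2000}\}$. $\square$

For small proximal parameters we refine the Fejér estimate of [11, Proposition 3.4]. This is the only place where pseudomonotonicity is used.

**Proposition 3.7** *Assume (A2), let $\bar x\in S(K,f)$ and let $u>1+\sqrt3$. Then*

$$\|x-\bar x\|^2\ge(1+\mu(u))\|y-\bar x\|^2,\qquad\mu(u):=\min\Big\{\frac1{3+u},\,\frac12-\frac{1+u}{u^2}\Big\}>0.$$

*Proof* We may assume that $r:=\|y-\bar x\|>0$. Put $e:=(\bar x-y)/r$ and $c:=\langle x-y,e\rangle$. Since $\|x-\bar x\|^2=r^2+s^2-2cr$, we must prove that $s^2-2cr\ge\mu(u)r^2$.

Let $h(t):=f(x,y+te)-f(x,y)$ on $[0,r]$. By (A2), $f(y,\bar x)\le0$, so (A4) gives $f(y,y+te)\le-2t(r-t)$. From (3.9) and (A5),

$$u(2ct-t^2)\le h(t)\le s^2+t^2-2t(r-t).\tag{3.11}$$

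If $c\le0$, take $t=r/(3+u)$ in (3.11). As $ut\le r$, we get

$$2cr\le2uct\le s^2-\frac{r^2}{3+u}.$$

If $c>0$, then $h(t)>0=h(0)$ for small $t>0$, and hence for all $t>0$ by quasiconvexity. By Lemma 2.3(a), $h(t)-t^2$ is nondecreasing on $]0,r]$. Using the lower bound in (3.11) at $r/u$ and the upper bound at $r/2>r/u$, we get

$$2cr-\frac{1+u}{u^2}r^2\le s^2-\frac{r^2}2.$$

In both cases the claim follows. $\square$

Our second main result combines these two estimates.

**Theorem 3.2** *Let $K$ be a closed convex subset of a real Hilbert space, and let $f$ satisfy (A0), (A1′), (A4) and (A5), with $4\eta\le\gamma$. Then Algorithm 1 is well defined, and every generated sequence converges linearly to a point of $S(K,f)$ in each of the following cases:*

(a) *$\{\beta_k\}_k$ is bounded and $\beta_k\ge\frac8{11\gamma}$ for all $k$;*

(b) *(A2) holds and $\{\beta_k\}_k$ lies in a compact subset of $\big]0,\frac{\sqrt3-1}\gamma\big[$;*

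(c) *(A2) holds and $\{\beta_k\}_k$ has a finite positive limit; in particular, $\beta_k$ may be any positive constant.*

*Proof* By Lemma 2.1, the algorithm is well defined and (A4′) holds. Normalize so that $\gamma=4$; then (A5) holds with $\eta=1$. If the algorithm stops, it does so at a solution, so we assume that it does not.

(a) Here $u_k\in[u_0,11/4]$ for some $u_0>0$. Propositions 3.1(a) and 3.6 and (3.10) give

$$s_k^2\le g_k\le V(x^k)\le\theta^{k-1}V(x^1).$$

By Proposition 3.3 the sequence converges to a solution. The convergence is linear because $s_k$ decays geometrically.

(b) A solution $\bar x$ exists, as one sees by applying (a) with a suitable constant parameter. The numbers $u_k$ lie in a compact subset of $]1+\sqrt3,+\infty[$, so $\inf_k\mu(u_k)>0$. By Proposition 3.7, $x^k\to\bar x$ linearly.

(c) Since $\frac8{11}<\sqrt3-1$, a tail of $\{\beta_k\}_k$ satisfies the hypothesis of (a) or that of (b). $\square$

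**Corollary 3.2** *For $\gamma,\eta>0$, the following are equivalent:*

(a) $4\eta\le\gamma$;

(b) *for every closed convex $K\subseteq\mathbb R^n$, every $f$ satisfying (A1)–(A5) with constants $\gamma$ and $\eta$, and every constant parameter $\beta>0$, all sequences generated by Algorithm 1 converge to a point of $S(K,f)$.*

*Proof* Theorem 3.2(c) and Remark 3.1(i) show that (a) implies (b). Example 4.1 below shows that (b) fails when $\gamma<4\eta$. $\square$

**Remark 3.2** We do not claim that the constant $12$ in Theorem 3.1 is optimal. Example 4.3 shows that it cannot be replaced by $4$. We also leave open the best constant under (A1)–(A5) when the parameters oscillate between the ranges in Theorem 3.2(a) and (b).

## 4 Examples of Equilibrium Problems

The first example shows that below the threshold $\gamma=4\eta$ the method can cycle, even for a continuous monotone bifunction on an interval.

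**Example 4.1** Let $0<\gamma<4\eta$. After scaling we may take $\eta=1$ and $\gamma=4-8\varepsilon$, with $0<\varepsilon<1/2$. On $K=[0,1]$ define

$$H(y):=(2-2\varepsilon)(y^2-y),\qquad\chi(x):=\max\Big\{0,\,1-\frac{\min\{x,1-x\}}\varepsilon\Big\},$$

$$E(x,y):=\min\{(y-x)^2,\chi(x)\},\qquad f(x,y):=H(y)-H(x)-E(x,y).$$

The bifunction $f$ is continuous, and it is monotone because $E\ge0$. So (A1)–(A3) hold. Assumption (A5) holds since

$$f(x,z)-f(x,y)-f(y,z)\le E(x,y)+E(y,z)\le(y-x)^2+(z-y)^2.$$

For (A4), the symmetry $f(1-x,1-y)=f(x,y)$ allows us to assume $x\le1/2$. The function $H$ is strongly convex with modulus $4-4\varepsilon>\gamma$. This settles the case $x\ge\varepsilon$, in which $E(x,\cdot)=0$.

If $x<\varepsilon$, then $f(x,\cdot)+H(x)$ is the maximum of $H-\chi(x)$ and $h(y):=H(y)-(y-x)^2$. We have

$$h'(y)=-(2-2\varepsilon)(1-y)-2\varepsilon y+2x\le-\frac\gamma2(1-y).$$

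Hence $h(p)-h(t)\ge\frac\gamma2(t-p)(q-t)$ whenever $0\le p<t<q\le1$, so $h$ satisfies (2.1). As (2.1) is preserved under maxima, (A4) holds.

Now take $\beta_k=\beta\ge1/(2\varepsilon)$, which before scaling means $\beta\ge4/(4\eta-\gamma)$. The derivative of $f(0,y)+y^2/(2\beta)$ is

$$-(2-2\varepsilon)(1-y)-(2\varepsilon-1/\beta)y,$$

which is negative on $[0,1[$. So (3.2) sends $0$ to $1$ and, by symmetry, $1$ to $0$. The sequence starting at $x^1=0$ does not converge.

The next family satisfies the hypotheses of Theorem 3.1, although none of its members is quasiconvex in the second argument.

**Example 4.2** Let $K=\mathbb R^n$ with $n\ge3$, and let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz with constant $1/48$. Define

$$h(v):=\sum_{i=1}^{n-1}\left(v_i^2+3\sin^2v_i\right),\qquad f(x,y):=h(y-A(x))-h(x-A(x)).$$

The scalar function $t^2+3\sin^2t$ is taken from [12]. Assumptions (A0) and (A1′) are clear. Since $(\sin\tau)/\tau\ge-1/4$, we have $|2t+3\sin2t|\ge|t|/2$, so (A4′) holds with $\gamma=1$. Since $\nabla h$ is $8$-Lipschitz,

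$$f(x,z)-f(x,y)-f(y,z)\le8\|A(x)-A(y)\|\,\|y-z\|\le\tfrac1{12}\left(\|x-y\|^2+\|y-z\|^2\right).$$

Thus (A5) holds with $12\eta=\gamma$, and Corollary 3.1(a) applies.

No $f(x,\cdot)$ is quasiconvex, because $t\mapsto h(\frac\pi2+t,\frac\pi2-t,0,\dots,0)$ has a strict local maximum at $0$. For $A(x)=x/48$, the solution set is the whole last coordinate axis. In this case $f$ is not pseudomonotone either, since $f(x,-x)=f(-x,x)>0$ for $x=(1,0,\dots,0)$.

Finally, at the threshold $\gamma=4\eta$ the slope error bound cannot replace strong quasiconvexity in Theorem 3.2(a).

**Example 4.3** Let $K=\mathbb R$ and $f(x,y):=(y-x-1)^2-1$. Then (A0) and (A1′) hold, and (A4′) holds with $\gamma=4$. Since $f(x,z)-f(x,y)-f(y,z)=2(y-x)(z-y)$, (A5) holds with $\eta=1$. However, $f(x,x+1)=-1$ for every $x$, so $S(K,f)=\emptyset$.
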